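# Submodular Extensions of Interval Length Are Half-Space Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bach showed that a single convex loss learns the optimal prediction sets for all trade-offs between size and conditional coverage, provided that size is submodular. For scalar outputs, the standard size is the length of an interval. We ask which submodular sizes on $\mathbb R^d$ reduce to a possibly weighted length on every line. We prove that, on finite sets, there is only one kind: a measure of the half-spaces that meet the set. No invariance, homogeneity or convexity is assumed. In particular, the mean width is the only symmetric submodular extension of Euclidean length, and a norm has a submodular extension if and only if it embeds in $L_1$. We also find the exact factor within which submodular sizes can approximate the smallest enclosing ball, and we derive a convex loss for nested convex prediction regions.

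## 1 Introduction

In set prediction, an input $x$ is mapped to a set $B$ that should be small and should contain the output $Y$. Given a size function $V$ and a parameter $\lambda>0$, the target is a minimizer of
$$V(B)+\lambda\,\mathbb P(Y\notin B\mid X=x).\tag{1}$$
When $V$ is submodular, these minimizers are nested in $\lambda$, and Bach [2] obtains all of them as level sets of the minimizer of one convex loss. For regression, his examples are measures and measures of dilations. He notes that sizes built from convex sets, ellipsoids or balls fall outside the framework.

**Length as a size.** Let $d\geqslant2$. We call *size* any non-decreasing real function $V$ on the non-empty finite subsets of $\mathbb R^d$. We call it *submodular* if
$$V(A\cup B)+V(A\cap B)\leqslant V(A)+V(B)\quad\text{whenever }A\cap B\neq\varnothing .\tag{2}$$
This is weaker than the assumption in [2]. On the real line, it is satisfied by the length $\max A-\min A$ that appears in the interval score [10].

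We say that $V$ is *additive along lines* if $(x,y)\mapsto V(\{x,y\})$ is continuous and
$$V(\{x,y\})+V(\{z\})=V(\{x,z\})+V(\{z,y\})\quad\text{for all }z\in[x,y].\tag{3}$$
On each line, the size of a pair $a\leqslant b$ is then a weighted length $G_+(b)-G_-(a)$, with non-decreasing functions $G_\pm$ that may depend on the line. The main example is $V(\{x,y\})=\|x-y\|$.

Condition (3) concerns only sets of at most two points. It holds for the diameter, for the diameter of the smallest enclosing ball, for the length of the shortest Steiner tree, and for many other sizes. Our question is: *which extensions of length are submodular?*

**Half-space covers.** Let $\mathbb S$ be the unit sphere, and let $h_A(u)=\sup_{y\in A}u^\top y$ be the support function of $A$. We identify $(u,t)\in\mathcal Z=\mathbb S\times\mathbb R$ with the half-space $\{y:u^\top y>t\}$. A non-negative measure $M$ on $\mathcal Z$ is *admissible* if it is locally finite and $M(\{t=u^\top x\})=0$ for every $x$. A size is a *half-space cover* if, for some admissible $M$,
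$$V(B)-V(A)=M\big(\{(u,t):h_A(u)\leqslant t<h_B(u)\}\big)\quad\text{for all }A\subseteq B.\tag{4}$$
When $M$ is finite, $V(A)$ is, up to a constant, the mass of the half-spaces that meet $A$. This is a set-cover in the sense of [2].

We prove that half-space covers are the only solutions. The argument has three stages:

1. After smoothing, the cost of growing a set at a point $x$ in a normal direction $u$ is at most a local price $f(x,u)$.
2. Thickening a segment cannot decrease its size. To first order, this forces the price to depend only on the half-space $(u,u^\top x)$.
3. A very long segment meets almost every half-space that a given finite set meets. This turns the upper bound into an equality.

### 1.1 Contributions

- Section 2 proves the characterization (Proposition 1). It also shows that half-space covers are the only extensions of length for which the high-coverage minimizers of (1) are always nested.
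- Section 3 determines all submodular extensions of a norm (Proposition 2). It then shows that the best submodular approximation of the smallest enclosing ball loses a factor of exactly $\sqrt\pi\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$ (Proposition 3).
- Section 4 applies the construction of [2] to these sizes. This gives a convex loss whose optimal level sets are convex regions (Proposition 4).

### 1.2 Related work

**Diversities.** The closest results are those of Bryant and Tupper. They call a size *sublinear* if it vanishes on singletons and satisfies $V(tA)=tV(A)$ and $V(A+B)\leqslant V(A)+V(B)$. They prove that a sublinear submodular size is Minkowski linear [7]. It then has the form $\int h_A\,d\nu$ [6, Theorem 5], a representation that goes back to Firey [9].

Sublinearity constrains all finite sets. It already implies that $V$ is translation invariant, depends only on the convex hull, and is a seminorm on pairs [6, Proposition 1]. Our Proposition 2 reaches their conclusion from the last of these properties alone. Proposition 1 dispenses with that one too, and covers sizes with no invariance at all.

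**Hilbert's fourth problem.** Metrics that are additive along lines are the subject of this problem. Busemann [8] built such metrics from measures on hyperplanes, and Pogorelov [13] and Alexander [1] studied which metrics arise in this way. Eq. (4) is the set-function version of Busemann's construction. We borrow smoothing by convolution from that literature, and Lemma 6 plays the role of Hamel's equations there. Those works represent a function of two points, whereas we must determine $V$ on all finite sets from the inequality (2).

**Prediction regions.** Braun et al. [4, 5] learn multivariate regions by minimizing volume. Tatti [15] measures boxes around a given point by the sum of their side lengths, which is a half-space cover. He shows that the empirical solutions of (1) are then nested and computable by minimum cuts. That submodularity gives nested minimizers is due to Topkis [16].

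## 2 Sizes that are additive along lines

In Sections 2 and 3, the sets $A,B,L$ are finite and non-empty, and $|\cdot|$ is the Euclidean norm. We write $V(L|B)=V(L\cup B)-V(B)$ for the gain of $L$ given $B$, and omit braces around singletons. Eq. (3) then reads $V(y|x)=V(z|x)+V(y|z)$.

### 2.1 Submodularity and nested sets

**Lemma 1.** *Let $V$ be a submodular size.*

*(a) The gain $V(L|B)$ is non-increasing in $B$ and is at most $\sum_{y\in L}V(y|B)$. Moreover, with repetitions allowed,*
$$V(\{a_1',\dots,a_n'\})-V(\{a_1,\dots,a_n\})\leqslant\sum_iV(a_i'|a_i).$$

*(b) If $V$ is additive along lines and $A\subset\operatorname{conv}B$, then $V(A)\leqslant V(B)$ and $V(L|B)\leqslant V(L|A)$.*

**Proof.** For $B\subseteq B'$, apply (2) to $L\cup B$ and $B'$ and use monotonicity. This gives $V(L|B')\leqslant V(L|B)$. The rest of (a) follows by adding points one at a time.

For (b), let $z\in[x,y]$. Then $V(\{y,z\}|x)\leqslant V(z|x)+V(y|z)=V(y|x)$, so $V(z|\{x,y\})=0$. By (a), adding $z$ to any set that contains $x$ and $y$ leaves its size unchanged. Every point of $\operatorname{conv}B$ is reached by finitely many such additions. Hence $V(A\cup B)=V(B)$ and $V(L|B)=V(L|A\cup B)$, and both claims follow. ∎

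By (a), a submodular size that is additive along lines is a continuous function of the points. The next lemma shows that submodularity is needed if the optimal sets are to be level sets of one function.

**Lemma 2.** *A size $V$ is submodular if and only if it has the following nesting property. Let $P$ be a finitely supported distribution and let $0<\lambda<\lambda'$. If $A$ and $A'$ minimize $V-\lambda P$ and $V-\lambda'P$ over non-empty subsets of the support, and both have probability greater than $1/2$, then $A\subseteq A'$.*

**Proof.** Let $V$ be submodular. The sets $A$ and $A'$ intersect. Compare $A$ with $A\cap A'$ and $A'$ with $A\cup A'$, add the two inequalities, and use (2). This gives $(\lambda'-\lambda)P(A\setminus A')\leqslant0$.

If $V$ is not submodular, telescoping gives a set $B$ and distinct points $a,b\notin B$ such that
$$\eta=V(\{a,b\}|B)-V(a|B)-V(b|B)>0 .$$
Let $\lambda P$ put mass $V(a|B)+\eta/3$ on $a$, mass $V(b|B)+\eta/3$ on $b$, and a very large mass on each point of $B$. The minimizers at $\lambda$ are exactly $B\cup\{a\}$ and $B\cup\{b\}$. For $\lambda'$ slightly larger, a minimizer is one of these two sets, and it does not contain the other. ∎

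### 2.2 Homogeneous sizes

For a finite non-negative measure $\nu$ on $\mathbb S$, let
$$w_\nu(A)=\int_{\mathbb S}h_A(u)\,d\nu(u).$$
This is the half-space cover with $M=\nu\otimes dt$. We first treat the case closest to [7], without assuming Minkowski subadditivity.

**Lemma 3.** *Let $V$ be a submodular size such that $V(tA)=tV(A)$ and $V(A+b)=V(A)+V(\{b\})$ for all $t>0$ and $b\in\mathbb R^d$. Then $V=w_\nu$ for a unique $\nu$.*

**Proof.** Gains are translation invariant and homogeneous. The function $y\mapsto V(y|0)$ is positively homogeneous, and it is subadditive by Lemma 1(a). It is therefore at most a constant times $|y|$. Thus $V$ is Lipschitz in each point and additive along lines.

If $C$ is the convex cone generated by a finite set $B\ni0$, define
$$V(L|C)=\inf_{B'\subset C\text{ finite}}V(L|B')=\lim_{R\to\infty}V(L|RB),$$
where the second equality follows from Lemma 1(b).

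*Step 1: smoothing.* We may assume that, for all such $C$ and all $L$,
$$V(L|TC)\to V(L|C)\quad\text{as the matrix }T\text{ tends to }I.\tag{5}$$
Indeed, let $\tilde V(A)=\int V(GA)\,r(G)\,dG$, where $r$ is a continuous, compactly supported probability density for the Haar measure on $GL_d(\mathbb R)$. Then $\tilde V$ satisfies the hypotheses, and
$$\tilde V(TL|TC)=\int V(GL|GC)\,r(GT^{-1})\,dG .$$
This is continuous in $T$, because $0\leqslant V(GL|GC)\leqslant V(GL|0)$. Replacing $TL$ by $L$ changes it by $O(\|T-I\|)$, so $\tilde V$ satisfies (5). As $r$ concentrates at $I$, $\tilde V$ converges pointwise to $V$, and the identity proved in Step 2 passes to the limit.

*Step 2: $V(A+L)=V(A)+V(L)$.* By translation and continuity, assume that $0\in L$ and that $\operatorname{conv}A$ has non-empty interior. Let $\psi(t)=V(A+tL)$.

Fix $t>0$. Let $X=\{x_1,\dots,x_n\}$ be the vertices of $\operatorname{conv}(A+tL)$, and let $C_i$ be the cone generated by $X-x_i$. The collection of these cones does not depend on $t$, since the normal fan of a Minkowski sum is the common refinement of the two normal fans.

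The sets $A+(t+\varepsilon)L$ and $X+\varepsilon L$ have the same convex hull. With $X_i=X\cup\bigcup_{j<i}(x_j+\varepsilon L)$, we get
$$\frac{\psi(t+\varepsilon)-\psi(t)}{\varepsilon}=\sum_iV\Big(L\,\Big|\,\frac{X_i-x_i}{\varepsilon}\Big).$$
There are matrices $T$ arbitrarily close to $I$ with $C_i\setminus\{0\}\subset\operatorname{int}(TC_i)$: dilate a compact cross-section of $C_i$ about one of its relative interior points. For such a $T$ and small $\varepsilon$, we have $X_i-x_i\subset TC_i$. Hence
$$V(L|TC_i)\leqslant V\Big(L\,\Big|\,\frac{X_i-x_i}{\varepsilon}\Big)\leqslant V\Big(L\,\Big|\,\frac{X-x_i}{\varepsilon}\Big).$$
Let $\varepsilon\to0$ and then $T\to I$. By (5), the right derivative of $\psi$ at $t$ is $\sum_iV(L|C_i)$, which does not depend on $t$. The Lipschitz function $\psi$ is therefore affine on $[0,\infty)$. Its slope is $\lim_{t\to\infty}V(A/t+L)=V(L)$.

*Step 3: representation.* This step is classical [9, 6]. The differences $h_A-h_B$ form a dense subspace of $C(\mathbb S)$ that contains a positive function. If $h_A-h_B\geqslant h_{A'}-h_{B'}$, then $A'+B\subset\operatorname{conv}(A+B')$, so $V(A)-V(B)\geqslant V(A')-V(B')$. Thus $h_A-h_B\mapsto V(A)-V(B)$ is a well-defined positive linear form. The Riesz theorem gives a unique $\nu$. ∎

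### 2.3 Local prices

In Sections 2.3 and 2.4, $V$ is submodular and additive along lines. We fix a smooth, compactly supported probability density $\rho$ on $\mathbb R^d$ and set
$$U(A)=\int V(A+z)\rho(z)\,dz .$$
The size $U$ is again submodular and additive along lines.

We do not know in advance that $U$ has a limit at small scales, so we average over scales. Let $\mathbb E_k$ denote expectation over $\delta$ when $\log(1/\delta)$ is uniform on $[k,2k]$.

**Lemma 4.** *We have $U(x+v|x)=O(|v|)$ as $v\to0$, locally uniformly in $x$. Moreover, there exist a finite even measure $\mu\geqslant0$ on $\mathbb S$, a measurable function $f\geqslant0$, and a sequence $k\to\infty$ along which, for all $x$ and $A$,*
$$\mathbb E_k\Big[\frac{U(x+\delta A)-U(\{x\})}{\delta}\Big]\to\int h_A(u)f(x,u)\,d\mu(u).\tag{6}$$
*The function $f$ is smooth in $x$. It and its $x$-derivatives are bounded on compact subsets of $\mathbb R^d\times\mathbb S$.*

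**Proof.** Let $0<|v|\leqslant1$ and $n=\lfloor1/|v|\rfloor$. By additivity,
$$n\int_{|z|\leqslant r}V(z+v|z)\,dz\leqslant\sum_{j=0}^{n-1}\int_{|z|\leqslant r+1}V\big(z+(j+1)v\,\big|\,z+jv\big)\,dz=\int_{|z|\leqslant r+1}V(z+nv|z)\,dz .$$
The last integral is bounded, by continuity. Therefore
$$\int_{|z|\leqslant r}V(z+v|z)\,dz\leqslant C_r|v|,\tag{7}$$
which gives the first claim.

For $\varphi\in C_c(\mathbb R^d)$, let
$$T_\delta(\varphi,A)=\frac1\delta\int\varphi(z)\big[V(z+\delta A)-V(\{z\})\big]\,dz .$$
This vanishes at $A=\{0\}$. By (7) and Lemma 1(a), it is Lipschitz in each point of $A$, as long as $\delta A$ lies in the ball of radius $1/2$. The Lipschitz constant is $C\|\varphi\|_\infty$, where $C$ depends on $\varphi$ only through a bound on its support. A diagonal extraction thus gives a sequence along which $\mathbb E_kT_\delta(\varphi,A)$ converges, for all $\varphi$ and $A$, to a limit $T(\varphi,A)$.

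We have the identities
$$T_\delta(\varphi,tA)=t\,T_{t\delta}(\varphi,A),\qquad T_\delta(\varphi,A+b)=T_\delta\big(\varphi(\cdot-\delta b),A\big)+T_\delta(\varphi,\{b\}).$$
The laws of $\delta$ and $t\delta$ are within $|\log t|/k$ in total variation, and $\varphi$ is uniformly continuous. So, for $\varphi\geqslant0$, the submodular size $T(\varphi,\cdot)$ satisfies the hypotheses of Lemma 3. It equals $w_{\nu_\varphi}$ for a unique measure $\nu_\varphi$.

By uniqueness, $(\varphi,\phi)\mapsto\int\phi\,d\nu_\varphi$ extends to a bilinear form on $C_c(\mathbb R^d)\times C(\mathbb S)$ that is non-negative on pairs of non-negative functions. Such a form is integration against a Radon measure $\Gamma$ on $\mathbb R^d\times\mathbb S$, by the bimeasure theorem [3, Chapter 2].

Choose a continuous $\omega>0$ such that $\omega(z)\Gamma(dz,du)$ is finite, and disintegrate this measure with respect to $u$. This gives $\Gamma(dz,du)=\kappa(u,dz)\mu(du)$, with $\mu$ finite and $\int\omega(z)\kappa(u,dz)\leqslant1$ for all $u$. We can make $\mu$ even by adding its reflection to it and multiplying $\kappa$ by the resulting density, which lies in $[0,1]$.

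The function $f(x,u)=\int\rho(z-x)\kappa(u,dz)$ has the stated regularity, and (6) is the case $\varphi=\rho(\cdot-x)$. ∎

Since gains decrease as a set grows, these prices bound the cost of growing any set.

**Lemma 5.** *Let $x_i(s)=b_i+sv_i$ with $b_i\in B$, for $i=1,\dots,n$, and let $B_s=B\cup\{x_1(s),\dots,x_n(s)\}$. Then*
$$U(B_1)-U(B)\leqslant\sum_i\int_0^1\!\!\int(u^\top v_i)_+\,1_{u^\top x_i(s)=h_{B_s}(u)}\,f(x_i(s),u)\,d\mu(u)\,ds .\tag{8}$$
*Equality holds if $B$ is a singleton and $n=1$.*

**Proof.** Fix $R>0$, let $\delta\leqslant1/R$, and write $x_i=x_i(s)$. The set $x_i+\delta R(B_s-x_i)$ lies in $\operatorname{conv}B_s$. Lemma 1 therefore gives
$$\frac{U(B_{s+\delta})-U(B_s)}{\delta}\leqslant\sum_i\frac1\delta\,U\big(x_i+\delta v_i\,\big|\,x_i+\delta R(B_s-x_i)\big).$$
Integrate over $s\in[0,1]$, apply $\mathbb E_k$, and let $k\to\infty$. The left side tends to $U(B_1)-U(B)$.

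The $i$-th term on the right lies between $0$ and $U(x_i+\delta v_i|x_i)/\delta$, which is bounded. By (6) and dominated convergence, its contribution tends to
$$\int_0^1\!\!\int\Big(u^\top v_i-R\big[h_{B_s}(u)-u^\top x_i\big]\Big)_+f(x_i,u)\,d\mu(u)\,ds .$$
Letting $R\to\infty$ gives (8).

If $B$ is a singleton and $n=1$, additivity gives $U(B_{s+\delta})-U(B_s)=U(x_1+\delta v_1|x_1)$. The same limit, with $A=\{0,v_1\}$ in (6), gives equality. ∎

### 2.4 Prices depend only on the half-space

**Lemma 6.** *Let $F(u,t)=f(tu,u)$. For $\mu$-almost every $u$, we have $f(x,u)=F(u,u^\top x)$ for all $x$.*

**Proof.** Fix $x$ and let $G(u)=\nabla_xf(x,u)$. It suffices to show that $G(u)$ is parallel to $u$ for $\mu$-almost every $u$. By continuity in $x$, the exceptional set can then be chosen independently of $x$.

Call a vector $v$ *generic* if $\mu(v^\perp)=0$. By Fubini's theorem, almost every vector is generic.

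*Step 1: thickening a segment.* Let $v$ be generic, and let $A$ be a set whose non-zero differences are all generic. For $\mu$-almost every $u$, the maximum of $u^\top a$ over $A$ is attained at a single point $a(u)$.

Let $\chi(s)=1-|s|$ and $\varepsilon>0$. We grow the set $\{x-v\}$ along the paths
$$s\mapsto x+sv+\varepsilon\chi(s)a,\qquad a\in A,\quad s\in[-1,1],$$
applying Lemma 5 first on $[-1,0]$ and then on $[0,1]$. For $|s|<1$, only the path of $a(u)$ can contribute in direction $u$. The final set contains $x-v$ and $x+v$, so
$$U(x+v|x-v)\leqslant J(\varepsilon):=\int_{-1}^1\!\int\big(u^\top v+\varepsilon\chi'(s)h_A(u)\big)_+\,f\big(x+sv+\varepsilon\chi(s)a(u),u\big)\,d\mu(u)\,ds .$$
By the equality case of Lemma 5, the left side equals $J(0)$. Hence $J'(0)\geqslant0$. Differentiating, and integrating the term in $\chi'$ by parts, we get
$$\int_{-1}^1\chi(s)\int_{u^\top v>0}\big[(u^\top v)a(u)-h_A(u)v\big]^\top\nabla_xf(x+sv,u)\,d\mu(u)\,ds\geqslant0 .$$
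Replace $v$ by $\eta v$, divide by $\eta$, and let $\eta\downarrow0$. Since $a(u)=\nabla h_A(u)$, this shows that for $h=h_A$,
$$I_v(h):=\int_{u^\top v>0}\big[(u^\top v)\nabla h(u)-h(u)v\big]^\top G(u)\,d\mu(u)\geqslant0 .\tag{9}$$

Now let $K$ be a convex body whose support function is differentiable away from the origin. Approximate $K$ by the convex hulls of sets $A$ as above. The points $a(u)$ converge to the unique maximizer $\nabla h_K(u)$, so (9) also holds for $h=h_K$.

*Step 2: equality.* For $h(u)=|u|$, the bracket in (9) is $(u^\top v)u-v$. By symmetry, its integral over the hemisphere $\{v\in\mathbb S:u^\top v>0\}$ vanishes. Thus $I_v(|\cdot|)$ is non-negative for almost every $v$ and has mean zero, so it vanishes for almost every $v$.

Let $\phi$ be a smooth function on $\mathbb S$, extended to be 1-homogeneous. For small $\eta$, both functions $|\cdot|\pm\eta\phi$ are convex, so (9) applies to both. It follows that $I_v(\phi)=0$ for almost every $v$.

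*Step 3: conclusion.* Let $\ell(u)=u^\top v$, and let $\nabla_{\mathbb S}$ be the spherical gradient. The radial components of the bracket in (9) cancel, so the bracket equals $\ell\nabla_{\mathbb S}\phi-\phi\nabla_{\mathbb S}\ell$.

If $\phi$ is supported in a small cap, the restriction $u^\top v>0$ has no effect for an open set of vectors $v$. By linearity in $v$ and a partition of unity, we get, for all linear $\ell$ and all smooth $\phi$,
$$\int\big[\ell\,\nabla_{\mathbb S}\phi-\phi\,\nabla_{\mathbb S}\ell\big]^\top G\,d\mu=0 .\tag{10}$$
Replacing $\phi$ by $\ell\phi$ gives $\int\ell^2(\nabla_{\mathbb S}\phi)^\top G\,d\mu=0$. Summing over the coordinate functions $\ell$ gives $\int(\nabla_{\mathbb S}\phi)^\top G\,d\mu=0$. Apply this last identity to $\ell\phi$ and subtract (10). We obtain $\int\phi\,(\nabla_{\mathbb S}\ell)^\top G\,d\mu=0$ for all $\phi$ and $\ell$. Hence the tangential part of $G$ vanishes $\mu$-almost everywhere. ∎

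### 2.5 Final characterization

We can now prove the main result.

**Proposition 1.** *Let $V$ be a size on $\mathbb R^d$ that is additive along lines. The following are equivalent:*

*(i) $V$ has the nesting property of Lemma 2;*

*(ii) $V$ is submodular;*

*(iii) $V$ is a half-space cover.*

*The measure $M$ in (4) is then unique, and every admissible measure arises in this way.*

**Proof.** Lemma 2 gives the equivalence of (i) and (ii).

For a fixed half-space, the indicator that it meets $A$ is non-decreasing in $A$ and satisfies (2) and (3). Given an admissible $M$, subtract from this indicator its value at $A=\{0\}$ and integrate. The result is a size satisfying (2), (3) and (4), and it is continuous by admissibility. Since (4) determines $V$ up to a constant, (iii) implies (ii).

Now assume (ii).

*Step 1: $U$ is a half-space cover.* Define the half-space cover
$$W(A)=\int\!\!\int_0^{h_A(u)}F(u,t)\,dt\,d\mu(u).$$
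Apply Lemma 5 to one point moving from some $b\in B$ to $y$. Using Lemma 6 and the change of variables $t=u^\top x_1(s)$, we get $U(y|B)\leqslant W(y|B)$, with equality when $B$ is a singleton. Thus $D=W-U$ is non-decreasing, and it takes a single value $c$ on all sets of at most two points.

Choose $v$ with $\mu(v^\perp)=0$, and let $L_R=\{-Rv,Rv\}$. Since $U$ is non-decreasing,
$$c\leqslant D(A)\leqslant D(A\cup L_R)\leqslant W(A\cup L_R)-U(L_R)=c+W(A|L_R).$$
Here $W(A|L_R)$ is the integral of $F$ over $\{R|u^\top v|\leqslant t<h_A(u)\}$. It tends to zero as $R\to\infty$, by dominated convergence. Hence $U=W-c$.

*Step 2: removing the smoothing.* Let the support of $\rho$ shrink to the origin. We obtain half-space covers $U_n$, with measures $M_n$, that converge pointwise to $V$.

Let $\Delta=\{\pm e_1,\dots,\pm e_d\}$. If $|t-u^\top x|<r/\sqrt d$, then for some $a\in\Delta$ the half-space $(u,t)$ contains $x+ra$ but not $x-ra$. Therefore
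$$M_n\big(\{|t-u^\top x|<r/\sqrt d\}\big)\leqslant\sum_{a\in\Delta}U_n(x+ra\,|\,x-ra).$$
Taking $r$ large shows that a subsequence of $(M_n)$ converges vaguely to a locally finite measure $M$. The same bound holds for $M$ and $V$, because the set on the left is open. Taking $r\to0$ then shows that $M$ is admissible.

The set in (4) is bounded, and its boundary lies in finitely many sets of the form $\{t=u^\top x\}$. So (4) passes to the limit, which proves (iii).

*Step 3: uniqueness.* By inclusion–exclusion, (4) determines the mass of the set of half-spaces that contain all points of $B$ and no point of $A$. These subsets of $\mathcal Z$ have finite mass and are stable under intersection. Those defined by rational points cover $\mathcal Z$ and separate its points, so they generate its Borel $\sigma$-field. Hence $M$ is unique. ∎

**The result is global.** It fails if $V$ is only defined on a bounded domain. Let $w$ be half the perimeter of the convex hull in the plane. On subsets of $[0,1]^2$, the size $\min\{w,3/2\}$ is submodular and equals Euclidean length on pairs.

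Cut the square into two equal rectangles. For a half-space cover, the sizes of the two rectangles have the same sum as the sizes of the square and of the common edge. Here the two sums are $3$ and $5/2$.

**Infinite sets.** If $V$ is defined on compact sets and is continuous for the Hausdorff distance, then (4) extends to compact sets by monotone convergence. Proposition 1 says nothing about a component of $V$, such as volume, that vanishes on all finite sets.

## 3 Examples

### 3.1 Norms

When length is given by a norm, translation invariance and homogeneity propagate from pairs to all sets.

**Proposition 2.** *Let $V$ be a submodular size with $V(\{x,y\})=\|x-y\|$ for all $x,y$, where $\|\cdot\|$ is a seminorm. Then $V=w_\nu$ for a unique $\nu$, and*
$$\int u\,d\nu(u)=0,\qquad\|v\|=\frac12\int|u^\top v|\,d\nu(u).$$

**Proof.** The size $U$ agrees with $V$ on pairs. Eq. (6) with $A=\{0,v\}$ gives $\int(u^\top v)_+f(x,u)\,d\mu(u)=\|v\|$. Combining $v$ and $-v$, we get, for all $x$,
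$$\int|u^\top v|\,F(u,u^\top x)\,d\mu(u)=2\|v\|,\qquad\int u\,F(u,u^\top x)\,d\mu(u)=0 .\tag{11}$$
An even measure on $\mathbb S$ is determined by its integrals of the functions $|u^\top v|$ [14, Section 3.5]. So, for almost every $u$, the sum $F(u,t)+F(-u,-t)$ does not depend on $t$. In particular, $F$ is bounded outside a null set of directions.

Let $\phi$ be a smooth real function on $\mathbb S$, and let $\theta$ be a Schwartz function on $\mathbb R$ with $\hat\theta\in C_c^\infty((0,\infty))$. Define a Schwartz function $\Theta$ on $\mathbb R^d$ by $\hat\Theta(\xi)=\phi(\xi/|\xi|)\hat\theta(|\xi|)$. By the Fourier slice theorem, its integral over the hyperplane $\{u^\top x=t\}$ is $\phi(u)\theta(t)+\phi(-u)\theta(-t)$.

Integrate the second identity in (11) against $\nabla\Theta(x)$. Since $\mu$ is even and $\int\theta'=0$, we get
$$0=\iint\phi(u)\theta'(t)\big[F(u,t)-F(-u,-t)\big]\,dt\,d\mu(u)=2\int\theta'(t)Q(t)\,dt,$$
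where $Q(t)=\int\phi(u)F(u,t)\,d\mu(u)$. The same holds for the complex conjugate of $\theta$, so the Fourier transform of $Q$ is supported at the origin. Thus $Q$ is a bounded polynomial, that is, a constant.

As $\phi$ is arbitrary, $F(u,t)$ does not depend on $t$ for almost every $u$. By Step 1 of the proof of Proposition 1, $U(A)=\int h_A(u)F(u,0)\,d\mu(u)$. Letting $\rho$ concentrate, we see that $V$ satisfies the hypotheses of Lemma 3, so $V=w_\nu$. Evaluating on singletons and pairs gives the two formulas. ∎

Conversely, any $\nu$ satisfying the two formulas gives a submodular extension. Norms of this form are exactly those that embed isometrically in $L_1$. If we require the symmetry $V(-A)=V(A)$, then $\nu$ is even, and so it is determined by the norm. In particular:

- **Euclidean norm.** The only symmetric extension is the normalized mean width
$$w(A)=\kappa_d\int\big[h_A(u)+h_A(-u)\big]\,d\sigma(u),\qquad\kappa_d=\frac{\sqrt\pi\,\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)},$$
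where $\sigma$ is the uniform probability on $\mathbb S$.
- **$\ell_1$-norm.** The measure $\nu$ must be supported on $\{\pm e_i\}$, and being centered, it is even. The only extension is the sum of the side lengths of the bounding box.
- **$\ell_\infty$-norm.** For $d\geqslant3$, there is no submodular extension, because the cross-polytope is not a zonoid [14, Section 3.5].

The sizes $w_\nu$ also arise as limits of the morphological sizes of [2]. For a convex body $K$ with surface area measure $\nu$, the quantity $r^{1-d}[\operatorname{vol}(A+rK)-\operatorname{vol}(rK)]$ tends to $w_\nu(A)$ as $r\to\infty$ [11].

### 3.2 Enclosing balls and ellipsoids

One may hope to replace the non-submodular sizes of [2, Section 3.3] by submodular approximations. For the volume of the convex hull, or of the smallest enclosing ellipsoid, no multiplicative approximation exists. These sizes vanish on sets of at most two points, and by Lemma 1(a), a submodular size that does so vanishes everywhere. For balls, we obtain the exact factor.

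**Proposition 3.** *Let $S(A)$ be the diameter of the smallest Euclidean ball containing $A$. The least $c$ for which some submodular size satisfies $S\leqslant V\leqslant cS$ is $\kappa_d\sim\sqrt{\pi d/2}$. It is attained by $V=w$.*

**Proof.** Every width of $A$ is at most $S(A)$, so $w\leqslant\kappa_dS$. The inequality $w\geqslant S$ is Linhart's theorem that the first intrinsic volume is at least twice the circumradius [12].

Conversely, suppose that $S\leqslant V\leqslant cS$. Then $V$ is continuous and satisfies (7), which is the only consequence of additivity used to construct $T$ in the proof of Lemma 4. For a probability density $\varphi$, the size $T(\varphi,\cdot)=w_{\nu_\varphi}$ also lies between $S$ and $cS$. So does its average over rotations, which equals $\gamma w$ for some $\gamma$. Pairs give $\gamma\geqslant1$. Sets whose convex hulls approach a ball give $\gamma\kappa_d\leqslant c$. ∎

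## 4 A convex loss for convex prediction regions

We now apply the layer-cake construction of [2] to a half-space cover $V$. We work at a fixed input $x$. Let $P$ be the conditional law of $Y$, and let $o\in\mathbb R^d$ be a point prediction, which may depend on $x$.

The size of an infinite set is the supremum of the sizes of its finite subsets. For a Borel set $B$, let
$$V(B|o)=M\big(\{u^\top o\leqslant t<h_B(u)\}\big),\qquad\mathcal R_\lambda(B)=V(B|o)+\lambda P(B^{\mathsf c}).$$
The function $V(\cdot|o)$ is a set-cover, so it is submodular on all pairs of sets. Since $M$ may be infinite, we restrict $\lambda$ to an interval $[0,\Lambda]$. For a Borel function $g:\mathbb R^d\to[-\Lambda,0]$, define
$$\ell(y,g)=\int_{t\geqslant u^\top o}\Big[\Lambda+\sup_{u^\top z>t}g(z)\Big]\,dM(u,t)+\frac12g(y)^2 .$$
This loss is convex in $g$.

**Proposition 4.** *For every $P$, the risk $\mathbb E[\ell(Y,g)]$ has a minimizer $g^*$ whose level sets $\{g^*\geqslant-\lambda\}$, for $0<\lambda<\Lambda$, are closed convex minimizers of $\mathcal R_\lambda$ containing $o$. For every $g$,*
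$$\mathbb E[\ell(Y,g)]-\mathbb E[\ell(Y,g^*)]=\int_0^\Lambda\Big[\mathcal R_\lambda(\{g\geqslant-\lambda\})-\min_B\mathcal R_\lambda(B)\Big]\,d\lambda .$$
*Suppose moreover that every closed half-space containing $o$ has probability at least $\beta$. If one of these level sets of $g^*$ has miscoverage $\alpha<\beta$, then it has the smallest size $V$ among all Borel sets with miscoverage at most $\alpha$.*

**Proof.** The set $\{g\geqslant-\lambda\}$ meets a half-space $H$ when $\lambda>-\sup_Hg$, and misses it when $\lambda<-\sup_Hg$. Fubini's theorem then gives
$$\mathbb E[\ell(Y,g)]=\int_0^\Lambda\mathcal R_\lambda(\{g\geqslant-\lambda\})\,d\lambda .$$
For the first two claims, it remains to construct $g^*$.

Replacing $B$ by the closed convex hull of $B\cup\{o\}$ does not increase $\mathcal R_\lambda$. A minimizing sequence of such sets has a subsequence that converges in the Kuratowski sense. An open half-space that meets the limit eventually meets the sets, and a point outside the limit is eventually outside them. By Fatou's lemma, the limit is a minimizer $K_\lambda$. Shrinking it if needed, we take it to be the closed convex hull of $o$ and the support of $P$ restricted to $K_\lambda$.

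For $\lambda<\lambda'$, the computation in Lemma 2 gives $P(K_\lambda\setminus K_{\lambda'})=0$, and hence $K_\lambda\subseteq K_{\lambda'}$. Set
$$g^*(y)=-\min\big\{\Lambda,\ \inf\{\lambda>0:y\in K_\lambda\}\big\}.$$
Its level set at $\lambda<\Lambda$ is $\bigcap_{\lambda'>\lambda}K_{\lambda'}$. The value of $\mathcal R_\lambda$ on this set is at most $\lim_{\lambda'\downarrow\lambda}\min\mathcal R_{\lambda'}=\min\mathcal R_\lambda$, as required.

Finally, let $P(B^{\mathsf c})\leqslant\alpha<\beta$. The closed convex hull of $B$ contains $o$, since otherwise a closed half-space containing $o$ would be disjoint from $B$. Thus $V(B)=V(\{o\})+V(B|o)$, and the last claim follows from optimality for $\mathcal R_\lambda$. ∎

A rough point prediction is therefore enough for high-coverage sets. For example, $\beta=1/2$ when $P$ is symmetric about $o$. As in [2], coverage levels that lie between those of the level sets require randomization.

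**Computation for the mean width.** Let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors, and let
$$\hat w(A)=\frac{\sqrt{\pi/2}}N\sum_{j=1}^N\big[h_A(\xi_j)+h_A(-\xi_j)\big].$$
This variable has mean $w(A)$. As a function of $(\xi_1,\dots,\xi_N)$, it is Lipschitz with constant $\operatorname{diam}(A)\sqrt{\pi/(2N)}$. Since $\operatorname{diam}(A)\leqslant w(A)$, Gaussian concentration gives
$$\mathbb P\big(|\hat w(A)-w(A)|>\varepsilon w(A)\big)\leqslant2e^{-N\varepsilon^2/\pi}.$$

Let $P$ be uniform on $n$ points. By a union bound, $N=O(n/\varepsilon^2)$ directions handle all $2^n$ candidate sets with high probability, whatever the dimension. After projection, $\hat w$ is a multiple of the sum of the side lengths of a box. Tatti's minimum-cut algorithm [15] then computes, in polynomial time, a nested family that minimizes every $\mathcal R_\lambda$ within a factor $(1+\varepsilon)/(1-\varepsilon)$.

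## 5 Conclusion

A size that restricts to a length on every line is submodular exactly when it is a half-space cover. Convex prediction regions therefore fit the framework of [2], once volume is replaced by a size such as the mean width.

Several questions remain: (a) classifying the submodular extensions of length on bounded domains, where Section 2.5 shows that there are more of them; (b) deciding whether Proposition 1 is stable when (3) holds only approximately; (c) studying the loss of Section 4 with finite samples and in experiments, which we have not done here.

## References

[1] R. Alexander. Zonoid theory and Hilbert's fourth problem. *Geometriae Dedicata*, 28, 1988.

[2] F. Bach. A convex loss function for set prediction with optimal trade-offs between size and conditional coverage. arXiv:2512.19142, 2025.

[3] C. Berg, J. P. R. Christensen, and P. Ressel. *Harmonic Analysis on Semigroups*. Springer, 1984.

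[4] S. Braun, L. Aolaritei, M. I. Jordan, and F. Bach. Minimum volume conformal sets for multivariate regression. arXiv:2503.19068, 2025.

[5] S. Braun, M. I. Jordan, and F. Bach. Super-level-set regression: conditional quantiles via volume minimization. arXiv:2605.06210, 2026.

[6] D. Bryant and P. Tupper. Linear and sublinear diversities. arXiv:2412.07092, 2024.

[7] D. Bryant and P. Tupper. Submodular and strongly submodular functions and diversities. arXiv:2608.11468, 2026. The result is quoted here as summarized in *Euclidean tensor geometry and diversity theory*, arXiv:2612.34058.

[8] H. Busemann. Problem IV: Desarguesian spaces. In *Mathematical Developments Arising from Hilbert Problems*. AMS, 1976.

[9] W. J. Firey. A functional characterization of certain mixed volumes. *Israel Journal of Mathematics*, 24, 1976.

[10] T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102, 2007.

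[11] M. Kiderlen and J. Rataj. On infinitesimal increase of volumes of morphological transforms. *Mathematika*, 53, 2006.

[12] J. Linhart. Kantenlängensumme, mittlere Breite und Umkugelradius konvexer Körper. *Archiv der Mathematik*, 29, 1977.

[13] A. V. Pogorelov. *Hilbert's Fourth Problem*. Winston & Sons, 1979.

[14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.

[15] N. Tatti. Approximation algorithms for confidence bands for time series. arXiv:2112.06225, 2021.

[16] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26, 1978.
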